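\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}.\ }
\newcommand{\epf}{\hfill$\square$}

\title{The Over-smoothing Depth of Graph Attention Networks:\\ Sharp Bounds in Terms of the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention changes the message passing operator of a graph neural network (GNN) from layer to layer, and so might protect it from over-smoothing. Zhao, Wang, Han and Guo studied this possibility with time-inhomogeneous Markov chains. Wu et al.\ later proved that networks with bounded attention do over-smooth, but the depth at which their bounds take effect is exponential in the radius of the graph. We determine the worst-case depth up to an absolute constant. Let $\tau$ be the mixing time of the simple random walk, and let $b$ be the Lipschitz constant of the attention scores times the diameter of the input features. For any width and any nonlinear $1$-Lipschitz node updates, the diameter falls to an $\epsilon$ fraction of its initial value within
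$$O\Big(\tau\Big(\frac{e^b-1-b}{b}+\log\frac1\epsilon\Big)\Big)$$
layers. This order is optimal in $\tau$, $b$ and $\epsilon\le 1/2$ simultaneously. We also show that the asymptotic rate is never slower than that of the simple random walk, and we find the worst-case order of the weight growth needed to escape over-smoothing. Finally, we give a necessary and sufficient condition: a nondecreasing bound on the Lipschitz constants of the scores allows over-smoothing to be avoided exactly when it grows at least logarithmically with the layer index.
\end{abstract}

\section{Introduction}
Graph convolutional networks (GCN) \cite{kipf} and graph attention networks (GAT) \cite{gat,gatv2} compute node representations by repeated averaging over neighborhoods. When many layers are stacked, the representations of different nodes can become indistinguishable. This is \emph{over-smoothing} \cite{li}. For GCN, the depth at which it occurs is controlled by the spectral gap of the graph \cite{oono}.

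Zhao, Wang, Han and Guo \cite{zhao} call a GNN \emph{operator-consistent} if all layers use the same transition matrix, and \emph{operator-inconsistent} otherwise. They show that networks of the first kind over-smooth at an exponential rate. For the second kind, which includes GAT, they argue that over-smoothing need not occur and propose a sufficient condition for avoiding it. Wu et al.\ \cite{wu23,wu24} then proved exponential over-smoothing for attention under boundedness assumptions. To our knowledge, theirs are the strongest general results. Their explicit estimate takes effect after about $r\theta^{-r}$ layers, where $r$ is the radius of the graph and $\theta$ is the smallest attention weight. On a cycle with $N$ nodes and self-loops this is at least $3^{\lfloor N/2\rfloor}$, whereas the random walk mixes in order $N^2$ steps. These results leave room for attention to postpone over-smoothing by a factor exponential in the size of the graph.

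In this work we show that the factor does not depend on the graph. Attention can prefer one neighbor to another only if their features differ, and averaging features that differ uses up variance. The total variance available to a walk through the layers is at most the squared diameter of the input. Therefore a network that keeps most of its diameter must, at the nodes that realize it, stay close to the same network with attention switched off. The latter over-smooths within a few mixing times.

From this comparison we first derive the over-smoothing depth. Next we treat the asymptotic rate, weights of norm greater than one, and attention that sharpens with depth. Finally, two explicit families of networks show that the bounds cannot be improved.

\medskip\noindent
\textbf{Contribution.} The results are the following.
\begin{itemize}
\item We compare a nonlinear attention network with its attention-free version, with constants independent of the graph, the width and the depth (Section \ref{s3}).
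\item We bound the over-smoothing depth by the mixing time times a graph-independent factor (Section \ref{s41}). The bound is optimal up to an absolute constant (Section \ref{s51}). Under the hypotheses of \cite[Theorem 1]{wu24}, it replaces $r\theta^{-r}$ by $O(\tau e^b)$.
\item We show that the asymptotic rate, which \cite{wu23} bounds by a joint spectral radius, is at most the second absolute eigenvalue of the simple random walk (Section \ref{s42}).
\item We show that, in the worst case over graphs, the weight norm at which over-smoothing can first fail is $1+\Theta(e^{-b}/\tau)$ (Section \ref{s43}).
\item We replace the condition of \cite{zhao} by a necessary and sufficient condition on the growth of the attention scores, and determine all possible limits of the feature diameter (Section \ref{s44}).
\end{itemize}

\noindent
\textbf{Notation.} The node set is $\V=\{1,\dots,N\}$ with $N\ge2$. Graphs may have self-loops and are undirected unless stated otherwise. We write $\mathcal N(u)$ for the neighbors of $u$, $\deg(u)=|\mathcal N(u)|$ and $\Delta=\max_u\deg(u)$. The simple random walk $P_{\rm rw}$ moves from $u$ to a uniform element of $\mathcal N(u)$. The entries of a matrix $P$ are $p(u,v)$. Features are row vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{TV}$ is total variation distance. We identify a feature matrix with a function $f:\V\to\mathbb R^F$. For a distribution $q$ on $\V$, put
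$$\E_qf=\sum_vq(v)f(v),\qquad \Var_qf=\E_q\|f-\E_qf\|^2,\qquad \diam f=\max_{u,v}\|f(u)-f(v)\|.$$

\section{Preliminaries}\label{s2}
This section fixes the model, reviews earlier results, and lists the facts about Markov chains that we use.

\subsection{Attention-based Graph Neural Networks}
Fix a transition matrix $P$ on $\V$, usually $P_{\rm rw}$. Let $H^{(l)}$, with rows $h^{(l)}_u$, be the output of layer $l$. This layer computes scores $\phi^{(l)}_{uv}$ and sets
\begin{equation}\label{model}
p^{(l)}(u,v)=\frac{p(u,v)\exp\phi^{(l)}_{uv}}{\sum_wp(u,w)\exp\phi^{(l)}_{uw}},\qquad
h_u^{(l)}=U^{(l)}\Big(\sum_vp^{(l)}(u,v)\,h_v^{(l-1)}\Big).
\end{equation}
The \emph{update} $U^{(l)}$ is shared by all nodes. The usual choice is $U^{(l)}(x)=\sigma(xW^{(l)}+c^{(l)})$. It is $1$-Lipschitz if $\|W^{(l)}\|\le1$ and $\sigma$ is, for example, ReLU, LeakyReLU or tanh.

\begin{definition}[gain]
Layer $l$ has gain at most $\beta$ if
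$$|\phi^{(l)}_{uv}-\phi^{(l)}_{uw}|\le\beta\,\|h_v^{(l-1)}-h_w^{(l-1)}\|\qquad\text{whenever }p(u,v),\,p(u,w)>0.$$
\end{definition}

The GAT score $\mathrm{LeakyReLU}(h_uWa_1+h_vWa_2)$ has gain at most $\|Wa_2\|$. The GATv2 score \cite{gatv2} is likewise Lipschitz in $h_v$. The dot-product score $h_uBh_v^{\rm T}$ has gain at most $\|B\|\max_u\|h_u\|$.

The \emph{plain network} $G^{(l)}$ has the same input and the same updates, but all its scores are zero:
$$G^{(0)}=H^{(0)},\qquad g^{(l)}_u=U^{(l)}\Big(\sum_vp(u,v)\,g_v^{(l-1)}\Big).$$

\subsection{Over-smoothing}\label{s22}
\begin{definition}[over-smoothing depth]
Let $D_l=\diam H^{(l)}$, with $D_0>0$. The network over-smooths if $D_l\to0$. Its over-smoothing depth is $T(\epsilon)=\min\{l:D_l\le\epsilon D_0\}$.
\end{definition}
The measure used in \cite{wu23,wu24} is the Frobenius distance of $H^{(l)}$ from the matrices with equal rows. It lies between $D_l/\sqrt2$ and $\sqrt N D_l$. Rank-based measures \cite{zhang} describe a different form of collapse, which we do not study.

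\medskip\noindent
\textbf{The Markov chain view.} In \cite{zhao}, a network over-smooths \emph{in the Markovian sense} if the distributions $\mu_l=\mu_0P^{(1)}\cdots P^{(l)}$ converge. Theorem 14 there gives convergence of the stationary distributions $\pi^{(l)}$ of $P^{(l)}$ as a necessary condition for this. Corollary 15 there proposes
\begin{equation}\label{old}
\inf_l\|h_u^{(l)}-h_u^{(l-1)}\|>0
\end{equation}
as a sufficient condition for avoiding over-smoothing.

\medskip\noindent
\textbf{Bounds from the smallest attention weight.} Wu, Ajorlou, Wu and Jadbabaie \cite{wu23} assume a continuous score function, bounded products $|W^{(1)}|\cdots|W^{(l)}|$ of entrywise absolute values, and $0\le\sigma(x)/x\le1$. Their Theorem 1 gives $D_l=O(q^l)$ for some $q<1$, under a further condition on the trajectory when $\sigma$ is nonlinear. They note that this rate is potentially slower than that of GCN. For masked self-attention without activations, Theorem 1 of \cite{wu24} gives
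\begin{equation}\label{wu}
D_l=O\big((1-\theta^r)^{l/r}\big),
\end{equation}
with $\theta$ and $r$ as in the introduction. Later treatments \cite{roth,hou} also rest on a lower bound for the weights. Polynomial bounds for time-varying averaging are known for doubly stochastic matrices \cite{olshevsky}, but attention matrices are generally not doubly stochastic.

\medskip\noindent
\textbf{Special graphs and fixed operators.} On the complete graph, attention becomes uniform as the features merge, and the collapse is then doubly exponential \cite{dong}. On a two-block random graph, strong attention can preserve the features for linearly many layers \cite{ma}. For a fixed operator, \cite{eddib} controls over-smoothing by the Hellinger distances between rows of $P^l$.

\subsection{Facts about Markov Chains}
Let $C(P)=\max_{u,v}\|P(u,\cdot)-P(v,\cdot)\|_{TV}$ be the Dobrushin coefficient.
\begin{definition}[mixing time]
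$\tau=\min\{t\ge1:C(P^t)\le1/2\}$.
\end{definition}
The usual mixing time satisfies $\tau\le t_{mix}(1/4)\le2\tau$. The following facts are standard; see \cite[Chapters 4 and 12]{lp}.

\begin{lemma}\label{std}
Let $P,Q$ be transition matrices, let $\pi$ be stationary for $P$, and let $f:\V\to\mathbb R^F$.
\begin{itemize}
\item[(1)] $C(PQ)\le C(P)C(Q)$, $\ \diam(Pf)\le C(P)\diam f$, and $\|\mu P^t-\pi\|_{TV}\le C(P^t)$ for every distribution $\mu$.
\item[(2)] Let $P$ be irreducible, aperiodic and reversible, and let $\lambda$ be the largest modulus of an eigenvalue other than $1$. Then $\Var_\pi(Pf)\le\lambda^2\Var_\pi f$ and $\lambda^\tau\le1/2$.
\end{itemize}
\end{lemma}

For $P_{\rm rw}$ on a connected non-bipartite graph, $1-\lambda=\Omega(N^{-3})$ \cite{lo}, and hence $\tau=O(N^3\log N)$.

\section{Connection between attention and the plain network}\label{s3}
In this section $P$ is an arbitrary transition matrix and all updates are $1$-Lipschitz. Proofs, here and below, are in the Appendix.

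\subsection{Variance along the attention walk}
Start a walker at $u$ and move it by $P^{(l)},P^{(l-1)},\dots,P^{(1)}$, in this order. At each step, record the variance of the features being averaged at its position. The expected total $a^{(l)}(u)$ is given by
\begin{equation}\label{adef}
a^{(0)}=0,\qquad a^{(l)}(u)=\Var_qH^{(l-1)}+\E_qa^{(l-1)},\qquad q=P^{(l)}(u,\cdot).
\end{equation}

\begin{lemma}\label{budget}
For all $l\ge0$ and $u,v\in\V$,
$$\|h_u^{(l)}-h_v^{(l)}\|^2+a^{(l)}(u)+a^{(l)}(v)\le D_0^2.$$
\end{lemma}
Any layer can be taken as the input, so $D_l$ is nonincreasing. Lemma \ref{budget} is a two-walker, nonlinear form of the variance decrease used for linear consensus \cite{nedic}.

\subsection{Comparison of the two networks}
The next lemma shows that the same variance pays for the difference between an attention step and a plain step.

\begin{lemma}\label{step}
Let $h,g:\V\to\mathbb R^F$ take all their values in one set of diameter at most $D$. Let $p$ be a distribution and $q(v)\propto p(v)e^{\phi_v}$, where $|\phi_v-\phi_w|\le\beta\|h(v)-h(w)\|$ on the support of $p$. Then
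\begin{equation}\label{onestep}
\|\E_qh-\E_pg\|^2\le\E_q\|h-g\|^2+12\,(e^{\beta D}-1)\Var_qh.
\end{equation}
\end{lemma}

The first term on the right has coefficient exactly one, so the inequality can be iterated through any number of layers.

\begin{theorem}\label{compare}
Suppose that layers $1,\dots,l$ have gain at most $\beta$, and put $b=\beta D_0$. Then $\|h_u^{(l)}-g_u^{(l)}\|^2\le12(e^b-1)\,a^{(l)}(u)$ for every $u$, and
$$D_l\le\diam G^{(l)}+\sqrt{24\,(e^b-1)\,(D_0^2-D_l^2)}.$$
\end{theorem}

The idea of controlling a change of measure by the quadratic variation of a bounded martingale comes from the theory of BMO martingales \cite{kazamaki}. No result from that theory is needed here.

\section{Markov analysis of the over-smoothing depth}\label{s4}
We now apply the comparison. Section \ref{s41} gives the depth and Section \ref{s42} the asymptotic rate. Sections \ref{s43} and \ref{s44} ask how large the weights or the gains must be for over-smoothing to fail. We use two settings.
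\begin{itemize}
\item[(A)] $P$ is irreducible, aperiodic and reversible, and the updates are $1$-Lipschitz.
\item[(B)] $P$ is any transition matrix with $\tau<\infty$, and the updates are affine and $1$-Lipschitz.
\end{itemize}
Setting (A) covers nonlinear networks on connected non-bipartite graphs. Setting (B) allows directed graphs, such as causal masks.

\subsection{Depth of over-smoothing}\label{s41}
We begin with the plain network. The proof combines variance contraction, as in \cite{oono}, with mixing in total variation.

\begin{lemma}\label{plain}
In setting (A) or (B), $\diam G^{(7\tau)}\le D_0/4$.
\end{lemma}

For $b\ge0$ and $0<\epsilon\le1/2$, define $J(b,\epsilon)=\int_\epsilon^1e^{bx}\,dx/x$. Expanding the exponential and using $\frac1{k+1}\le\frac{1-\epsilon^k}{k}\le\frac2{k+1}$ for $k\ge1$ gives
$$\log\frac1\epsilon+\frac{e^b-1-b}{b}\ \le\ J(b,\epsilon)\ \le\ \log\frac1\epsilon+2\,\frac{e^b-1-b}{b},$$
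where the fraction is read as $0$ at $b=0$. The following is our main result.

\begin{theorem}[Over-smoothing depth]\label{main}
In setting (A) or (B), if layers $l+1,\dots,l+7\tau$ have gain at most $\beta$, then
\begin{equation}\label{block}
D_{l+7\tau}\le\Big(1-\frac{e^{-\beta D_l}}{96}\Big)D_l.
\end{equation}
If every layer has gain at most $\beta$ and $b=\beta D_0$, then for $0<\epsilon\le1/2$,
$$T(\epsilon)\le714\,\tau\,J(b,\epsilon).$$
\end{theorem}

Proposition \ref{prism} gives networks with $T(\epsilon)\ge\tau J(b,\epsilon)/4$, so only the constant can be improved. For fixed $b$ and $\epsilon$, the depth is $O(N^2)$ on a cycle with self-loops and $O(N^3\log N)$ on every connected non-bipartite graph.

The next corollary has the same hypotheses as \cite[Theorem 1]{wu24}.

\begin{corollary}\label{mask}
Consider a directed mask in which every token attends to itself and some token is attended to, directly or indirectly, by all tokens. Let $P(u,\cdot)$ be uniform on the tokens to which $u$ attends. Let $H^{(l)}=P^{(l)}H^{(l-1)}W^{(l)}$, with scores $h_u^{(l-1)}B^{(l)}(h_v^{(l-1)})^{\rm T}$. Suppose that $\|B^{(l)}\|\le K$ and $\|W^{(1)}\cdots W^{(l)}\|\le M$ for all $l$, where $M\ge1$. Put $b=KM^2D_0\max_u\|h_u^{(0)}\|$. Then
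$$D_l\le MD_0\Big(1-\frac{e^{-b}}{96}\Big)^{\lfloor l/(7\tau)\rfloor}.$$
\end{corollary}

These hypotheses give the lower bound $\theta=e^{-b}/\Delta$ on the attention weights. With this value, the time scale in \eqref{wu} is $r\Delta^re^{br}$. Ours is $\tau e^b$. One always has $\tau\le r\Delta^r$, and the cycle shows that $\tau$ can be exponentially smaller.

Residual connections, which \cite{zhao} models by lazy walks, and averaged heads are covered as well.

\begin{corollary}\label{lazy}
Let $0\le\gamma<1$. Replace $P^{(l)}$ in \eqref{model} by $\gamma I+(1-\gamma)\bar P^{(l)}$, where $\bar P^{(l)}$ is a convex combination of attention matrices of gain at most $\beta$. Then Theorem \ref{main} holds, with $\tau$ the mixing time of $\gamma I+(1-\gamma)P$.
\end{corollary}

\subsection{Asymptotic rate}\label{s42}
In Theorem \ref{main} the coefficient of $\log(1/\epsilon)$ does not depend on $b$. The reason is that attention switches itself off as the features merge, the effect found in \cite{dong} for the complete graph. The next theorem identifies the resulting rate. Its second case uses the weight hypothesis of \cite{wu23}.

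\begin{theorem}\label{rate}
Let $P$ be irreducible, aperiodic and reversible. Assume one of the following.
\begin{itemize}
\item[(1)] The updates are $1$-Lipschitz and the gains are bounded.
\item[(2)] $U^{(l)}(x)=\sigma(xW^{(l)})$ with $W^{(l)}\in\mathbb R^{F\times F}$, where $\sigma$ acts entrywise, is $1$-Lipschitz and fixes $0$. The products $|W^{(1)}|\cdots|W^{(l)}|$ are bounded, and $\phi^{(l)}_{uv}=\Psi(h_u^{(l-1)}W^{(l)},h_v^{(l-1)}W^{(l)})$ with $\Psi$ continuous.
\end{itemize}
Then $P^{(l)}\to P$, $\pi^{(l)}\to\pi$, $\mu_l\to\pi$ for every $\mu_0$, and
$$\limsup_{l\to\infty}D_l^{1/l}\le\lambda.$$
If $\lambda>0$, then $D_l=O(\lambda^l)$ in case (1), and also in case (2) when $\Psi$ is locally Lipschitz.
\end{theorem}

Zero scores, identity updates and an eigenvector as input attain the rate $\lambda$. For $1$-Lipschitz activations, the theorem therefore gives the best possible $q$ in \cite[Theorem 1]{wu23} and removes the additional condition on the trajectory. It also shows that these networks over-smooth in the Markovian sense, with the same limiting distribution as the plain walk.

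\subsection{Weights of norm greater than one}\label{s43}
A plain network with $s$-Lipschitz updates over-smooths whenever $s\lambda<1$ \cite{oono}. With attention, the guaranteed margin above $s=1$ is smaller by a factor $e^{-b}$.

\begin{theorem}\label{weights}
Let $P$ be irreducible, aperiodic and reversible, let every layer have gain at most $\beta$, and put $b=\beta D_0$. If the updates are $s$-Lipschitz with
$$s\le1+\frac{e^{-b}}{1500\,\tau},$$
then $D_{7\tau k}\le(1-e^{-b}/200)^kD_0$ for all $k$, and the network over-smooths.
\end{theorem}
By Proposition \ref{prism}, the conclusion can fail at $s=1+4e^{-b}/\tau$.

\subsection{Necessary and sufficient condition to avoid over-smoothing}\label{s44}
We first examine condition \eqref{old} when the gains are bounded. With identity updates it never holds, since $\|h_u^{(l)}-h_u^{(l-1)}\|\le D_{l-1}\to0$. With $U^{(l)}(x)=-x$ and scalar inputs that are at least $1$, it always holds, yet Theorem \ref{rate} shows that the network over-smooths in both senses. So a different condition is needed. The next theorem states exactly how fast the gains must be allowed to grow.

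\begin{theorem}[Condition to avoid over-smoothing]\label{threshold}
Let $P=P_{\rm rw}$ on a connected non-bipartite graph in which $\mathcal N(u)\ne\V$ for some $u$. Let $0<\beta_1\le\beta_2\le\cdots$ and
$$D_*=\limsup_{l\to\infty}\frac{\log l}{\beta_l}\in[0,\infty].$$
Consider all inputs, and all networks with $1$-Lipschitz updates in which layer $l$ has gain at most $\beta_l$. The set of values taken by $\lim_lD_l$ is exactly
$$\{0\}\cup[D_*,\infty).$$
Every positive value is attained by a GAT of width one with ReLU and a bias. In particular, some such network avoids over-smoothing if and only if $\liminf_l\beta_l/\log l>0$.
\end{theorem}

For example, if $\beta_l=c\log(l+1)$, then the diameter either tends to $0$ or stays at least $1/c$ forever. The logarithmic scale is familiar from simulated annealing \cite{hajek}, where the critical constant depends on the energy landscape. Here $D_*$ is the same for all graphs.

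\section{Examples}\label{s5}
This section tests the bounds on networks whose behavior can be computed exactly. Throughout, $P=P_{\rm rw}$.

\subsection{Two cliques}\label{s51}
Take two cliques with $n\ge5$ nodes each, add all self-loops, and join the cliques by a perfect matching. Give one clique the scalar feature $D_0/2$ and the other $-D_0/2$. Use the score $-\beta|h_u-h_v|$, which has gain at most $\beta$. It is a GATv2 score, because $\mathrm{LeakyReLU}(z)+\mathrm{LeakyReLU}(-z)$ is a positive multiple of $|z|$. A similar two-block recursion appears in \cite{ma}.

\begin{proposition}\label{prism}
This graph has $(n+1)/4\le\tau\le n+3$. For every $b=\beta D_0\ge0$:
\begin{itemize}
\item[(1)] with identity updates, $T(\epsilon)\ge\tau J(b,\epsilon)/4$ for all $0<\epsilon\le1/2$;
\item[(2)] there is $s\in(1,1+4e^{-b}/\tau]$ such that the updates $U^{(l)}(x)=sx$ give $H^{(l)}=H^{(0)}$ for all $l$.
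\end{itemize}
\end{proposition}

\subsection{GAT on a general graph}
The next construction imitates the alternating dilation and erosion of mathematical morphology.

\begin{proposition}\label{gatex}
Let the graph be connected, with $\mathcal N(u_0)\neq\V$ for some $u_0$. Let $\beta_l\ge0$, and let $t_0,t_1,\dots$ be positive numbers with
\begin{equation}\label{trec}
t_l\le\frac{t_{l-1}}{1+\Delta e^{-\beta_lt_{l-1}}}\qquad(l\ge1).
\end{equation}
There are a GAT of width one, with gains at most $\beta_l$ and updates $U^{(l)}(x)=\mathrm{ReLU}(t_l-x)$, and an input such that $D_l=t_l$ for all $l$. If $\beta_l=\beta$ and equality holds in \eqref{trec}, then $T(\epsilon)\ge J(\beta D_0,\epsilon)/\Delta$.
\end{proposition}

Thus the dependence on $b$ and $\epsilon$ in Theorem \ref{main} is correct on each such graph, even for the original GAT score.

\subsection{Scores that ignore the features}
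A lower bound on the attention weights cannot by itself give a polynomial depth; see \cite{angeli} for tight estimates of that kind. A standard birth-and-death chain shows this. On the path $\{-n,\dots,n\}$ with self-loops, take $\phi_{uv}=|v|$. Every edge then has attention weight at least $e^{-2}/3$, and the chain is reversible with conductances $e^{|u|+|v|}$. Let $Z$ be the normalizing constant of its stationary distribution. The function $\mathrm{sign}(u)$ has mean zero, Dirichlet form $2e/Z$ and variance at least $2e^{2n}/Z$. Hence the second eigenvalue is at least $1-e^{1-2n}$. Theorem \ref{main} shows that scores of bounded gain cannot sustain such a drift.

\section{Conclusion and Discussion}
For $1$-Lipschitz updates, the worst-case over-smoothing depth of attention is $\Theta(\tau J(b,\epsilon))$. Attention can add a transient of order $\tau(e^b-1-b)/b$ layers, but it cannot slow the asymptotic rate. To avoid over-smoothing altogether, a nondecreasing bound on the gains must grow at least logarithmically, and such growth suffices.

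Several questions remain. On an individual graph, our bounds place the worst depth between $J/\Delta$ and $714\tau J$, and we do not determine it further. The nonlinear depth bound uses the spectral norm, a hypothesis that neither implies nor follows from the entrywise one of \cite{wu23}. Under the latter we obtain only the asymptotic rate. Concatenated heads and normalization layers can increase the diameter and are not covered.

\section*{Appendix}
\subsection*{Proofs}
We repeatedly use the fact that a set and its convex hull have the same diameter.

\pf{Lemma \ref{budget}}
The case $l=0$ is clear. For $l\ge1$, let $X\sim q=P^{(l)}(u,\cdot)$ and $Y\sim q'=P^{(l)}(v,\cdot)$ be independent, and write $h=H^{(l-1)}$. Since $U^{(l)}$ is $1$-Lipschitz,
$$\|h^{(l)}_u-h^{(l)}_v\|^2\le\|\E_qh-\E_{q'}h\|^2=\E\|h(X)-h(Y)\|^2-\Var_qh-\Var_{q'}h.$$
By induction, $\E\|h(X)-h(Y)\|^2\le D_0^2-\E_qa^{(l-1)}-\E_{q'}a^{(l-1)}$. Now use \eqref{adef}. \epf

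\pf{Lemma \ref{step}}
We may assume that $D>0$ and restrict all sums to the support of $p$. Put
$$\eta^2=\sum_v\big(\sqrt{p(v)}-\sqrt{q(v)}\big)^2,\qquad y=e^{\beta D/2}-1,$$
and write $S_f=\sqrt{\Var_qf}$ for any function $f$.

\emph{Step 1: $\eta D\le\sqrt2\,yS_h$.} Let $d_v=\|h(v)-\E_qh\|\le D$. Since $|\phi_v-\phi_w|\le\beta(d_v+d_w)$, the intervals $[\phi_v-\beta d_v,\phi_v+\beta d_v]$ intersect pairwise, and so they have a common point. Subtracting it from all scores does not change $q$. We may therefore assume $|\phi_v|\le\beta d_v$. By convexity of the exponential,
$$|1-e^{-\phi_v/2}|\le e^{\beta d_v/2}-1\le y\,d_v/D.$$
Let $\rho=\sum_v\sqrt{p(v)q(v)}\in[0,1]$. For every real $c$,
$$\sum_v\big(\sqrt{q(v)}-c\sqrt{p(v)}\big)^2=1-2c\rho+c^2\ge1-\rho^2\ge1-\rho=\eta^2/2.$$
Choose $c=(\sum_vp(v)e^{\phi_v})^{-1/2}$, so that $c\sqrt{p(v)}=\sqrt{q(v)}\,e^{-\phi_v/2}$. Then
$$\eta^2/2\le\sum_vq(v)\,(1-e^{-\phi_v/2})^2\le y^2S_h^2/D^2.$$

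\emph{Step 2: changing the measure.} Put $f=h-g$ and
$$z=\E_pg-\E_qg=\sum_v\big(p(v)-q(v)\big)\big(g(v)-\E_qg\big).$$
We have $p-q=2\sqrt q\,(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Apply Cauchy--Schwarz to the first part and $\|g(v)-\E_qg\|\le D$ to the second. This gives
$$\|z\|\le2\eta S_g+\eta^2D\le2\eta(S_f+S_h)+\eta^2D.$$
The vectors $\E_qh-\E_pg$ and $\E_qf$ differ by $z$, and both have norm at most $D$. Therefore
$$\begin{aligned}
\|\E_qh-\E_pg\|^2-\|\E_qf\|^2&\le2D\|z\|\le4\eta DS_f+4\eta DS_h+2\eta^2D^2\\
&\le S_f^2+6\eta^2D^2+4\eta DS_h\\
&\le S_f^2+(12y^2+4\sqrt2\,y)S_h^2,
\end{aligned}$$
where the last line uses Step 1. Finally, $\|\E_qf\|^2+S_f^2=\E_q\|f\|^2$, and $12y^2+4\sqrt2\,y\le12(y^2+2y)=12(e^{\beta D}-1)$. \epf

\pf{Theorem \ref{compare}}
Let $\mathcal S_j$ be the set of all rows of $H^{(j)}$ and $G^{(j)}$. It lies in the image under $U^{(j)}$ of the convex hull of $\mathcal S_{j-1}$. Hence every $\mathcal S_j$ has diameter at most $D_0$.

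Put $K_b=12(e^b-1)$. We prove $\|h_u^{(j)}-g_u^{(j)}\|^2\le K_ba^{(j)}(u)$ by induction on $j\le l$. Both sides vanish at $j=0$. For $j\ge1$, let $p=P(u,\cdot)$ and $q=P^{(j)}(u,\cdot)$. By Lemma \ref{step} with $D=D_0$,
$$\begin{aligned}
\|h_u^{(j)}-g_u^{(j)}\|^2&\le\|\E_qH^{(j-1)}-\E_pG^{(j-1)}\|^2\\
&\le K_b\,\E_qa^{(j-1)}+K_b\Var_qH^{(j-1)}=K_ba^{(j)}(u).
\end{aligned}$$
Now choose $u,v$ with $\|h_u^{(l)}-h_v^{(l)}\|=D_l$. Lemma \ref{budget} gives $a^{(l)}(u)+a^{(l)}(v)\le D_0^2-D_l^2$. By the triangle inequality,
$$D_l-\diam G^{(l)}\le\sqrt{K_ba^{(l)}(u)}+\sqrt{K_ba^{(l)}(v)}\le\sqrt{2K_b(D_0^2-D_l^2)}.$$
\epf

\pf{Lemma \ref{plain}}
In setting (B) the updates commute with averaging, so $\diam G^{(7\tau)}\le C(P^{7\tau})D_0\le2^{-7}D_0$.

In setting (A), note that $2\Var_\pi f=\E\|f(X)-f(Y)\|^2$ for independent $X,Y\sim\pi$. So a $1$-Lipschitz update does not increase $\Var_\pi$. By Lemma \ref{std},
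$$2\Var_\pi G^{(3\tau)}\le\lambda^{6\tau}D_0^2\le D_0^2/64.$$
Thus $\psi(x,y)=\|g_x^{(3\tau)}-g_y^{(3\tau)}\|$ has mean at most $D_0/8$ under $\pi\otimes\pi$. It takes values in $[0,D_0]$. At every layer,
$$\|g_u^{(j)}-g_v^{(j)}\|\le\sum_{x,y}p(u,x)p(v,y)\,\|g_x^{(j-1)}-g_y^{(j-1)}\|.$$
Iterating, $\|g_u^{(7\tau)}-g_v^{(7\tau)}\|$ is at most the mean of $\psi$ under $P^{4\tau}(u,\cdot)\otimes P^{4\tau}(v,\cdot)$. This measure is within $2\cdot2^{-4}$ of $\pi\otimes\pi$ in total variation. The mean is therefore at most $D_0/8+D_0/8$. \epf

\pf{Theorem \ref{main}}
For \eqref{block}, we may assume $D_l>0$. Take $H^{(l)}$ as the input and put $x=D_{l+7\tau}/D_l\le1$. If $x\le0.96$, then \eqref{block} holds because $0.04>1/96$. Otherwise, Theorem \ref{compare} and Lemma \ref{plain} give
$$\tfrac12<\big(x-\tfrac14\big)^2\le24e^{\beta D_l}(1-x^2)\le48e^{\beta D_l}(1-x),$$
which again gives \eqref{block}.

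For the depth, put $x_k=D_{7\tau k}/D_0$ and $\delta_k=x_ke^{-bx_k}/96$. Then $x_{k+1}\le x_k-\delta_k$ and $b\delta_k\le1/(96e)$. Whenever $x_{k+1}>0$,
$$\int_{x_{k+1}}^{x_k}\frac{e^{bx}}x\,dx\ge\delta_k\,\frac{e^{b(x_k-\delta_k)}}{x_k}=\frac{e^{-b\delta_k}}{96}\ge\frac1{100}.$$
Summing shows that $x_k>\epsilon$ implies $k<100J(b,\epsilon)$. Hence $T(\epsilon)\le7\tau\lceil100J(b,\epsilon)\rceil$. Since $J(b,\epsilon)\ge\log2>1/2$, this is at most $714\tau J(b,\epsilon)$. \epf

\pf{Corollary \ref{mask}}
Let $u_0$ be a token that the walk can reach from every token in at most $r$ steps. Because of the self-loops, $P^r(u,u_0)\ge\Delta^{-r}$ for all $u$. So $C(P^r)\le1-\Delta^{-r}$ and $\tau\le r\Delta^r<\infty$.

Let $Y^{(l)}=P^{(l)}\cdots P^{(1)}H^{(0)}$, so that $H^{(l)}=Y^{(l)}W^{(1)}\cdots W^{(l)}$. The rows $y_u^{(l)}$ are convex combinations of the input rows, and so have norm at most $R=\max_u\|h_u^{(0)}\|$. Hence
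$$|\phi^{(l)}_{uv}-\phi^{(l)}_{uw}|\le KM^2R\,\|y_v^{(l-1)}-y_w^{(l-1)}\|.$$
Thus $Y$ is a network in setting (B) with identity updates and gain at most $KM^2R$. Apply \eqref{block} to $Y$, and use $D_l\le M\diam Y^{(l)}$. \epf

\pf{Corollary \ref{lazy}}
Inequality \eqref{onestep} holds for each head. It also holds when $p$ and $q$ are both the point mass at $u$. Its left side is jointly convex in $(p,q)$, and its right side is concave in $q$. It therefore holds for the $u$th rows of $\gamma I+(1-\gamma)P$ and $\gamma I+(1-\gamma)\bar P^{(l)}$. The form of the attention matrices enters the proof of Theorem \ref{main} only through \eqref{onestep}. Passing to the lazy matrix preserves settings (A) and (B), so that proof applies. \epf

\pf{Theorem \ref{rate}}
Let $\omega_l$ be the maximum of $|\phi^{(l)}_{uv}-\phi^{(l)}_{uw}|$ over $p(u,v),p(u,w)>0$, and put $\kappa_l=e^{\omega_l}-1$. By \eqref{model},
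$$|p^{(l)}(u,v)-p(u,v)|\le\kappa_l\,p(u,v).$$
If $\E_\pi f=0$, then the norm of $(P^{(l)}-P)f$ is bounded pointwise by $\kappa_lP\|f\|$, where $\|f\|$ denotes the function $v\mapsto\|f(v)\|$. Since $P$ is a contraction on $L^2(\pi)$, Lemma \ref{std} gives
\begin{equation}\label{l2}
\sqrt{\Var_\pi(P^{(l)}f)}\le(\lambda+\kappa_l)\sqrt{\Var_\pi f}.
\end{equation}
Adding a constant to $f$ changes neither side, so \eqref{l2} holds for all $f$. We show that in both cases $\kappa_l\to0$ and, for some constant $A$,
\begin{equation}\label{prod}
D_l\le A\prod_{j\le l}(\lambda+\kappa_j).
\end{equation}

In case (1), $\omega_l\le\beta D_{l-1}$ for a bound $\beta$ on the gains. This decays exponentially by \eqref{block}, so $\sum_l\kappa_l<\infty$. The updates do not increase $\Var_\pi$, and $(\diam f)^2\le4\Var_\pi f/\min_u\pi(u)$. Hence \eqref{l2} gives \eqref{prod}.

In case (2), absolute values and inequalities of vectors are entrywise. Let $c$ be the largest modulus of an entry of $H^{(0)}$, and put $m_l=c\,(1,\dots,1)|W^{(1)}|\cdots|W^{(l)}|$. These vectors are bounded. By induction, $|h_u^{(l-1)}W^{(l)}|\le m_l$ and $|h_u^{(l)}|\le m_l$. So the arguments of $\Psi$ stay in a compact set, and $P^{(l)}\ge\alpha P$ entrywise for some $\alpha>0$ and all $l$.

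Start two independent walkers at $u$ and $v$, and move them by $P^{(l)},\dots,P^{(1)}$. Let $r_l(u,v)$ be the probability that they are at different nodes at all times $0,\dots,l$. Conditioning on the first step gives, by induction,
$$|h_u^{(l)}-h_v^{(l)}|\le2\,r_l(u,v)\,m_l.$$
Choose $k$ such that $P^k$ has positive entries. Any product of $k$ attention matrices is at least $\alpha^kP^k$ entrywise. So the walkers meet during any $k$ steps with probability bounded away from zero, and $r_l$ decays exponentially. Consequently, so does
$$|(h_u^{(l-1)}-h_v^{(l-1)})W^{(l)}|\le2\,r_{l-1}(u,v)\,m_l.$$
Uniform continuity of $\Psi$ on compact sets gives $\kappa_l\to0$. If $\Psi$ is locally Lipschitz, then $\sum_l\kappa_l<\infty$. Let $\xi_l$ be the row vector of standard deviations, under $\pi$, of the columns of $H^{(l)}$. By \eqref{l2} and the triangle inequality, $\xi_l\le(\lambda+\kappa_l)\,\xi_{l-1}|W^{(l)}|$. This proves \eqref{prod}.

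The bound on $\limsup D_l^{1/l}$ follows from \eqref{prod} and $\kappa_l\to0$. If $\lambda>0$ and $\sum_l\kappa_l<\infty$, the product in \eqref{prod} is $O(\lambda^l)$. Also $P^{(l)}\to P$, so every limit point of $\pi^{(l)}$ is stationary for $P$ and equals $\pi$. Finally, for fixed $k$ we have $\|\mu_l-\mu_{l-k}P^k\|_{TV}\to0$. Thus $\limsup_l\|\mu_l-\pi\|_{TV}\le C(P^k)$, and we let $k\to\infty$. \epf

\pf{Theorem \ref{weights}}
We may assume $s\ge1$. Put
$$\Lambda=s^{7\tau}\le\exp(7e^{-b}/1500)\le1+e^{-b}/200.$$
For $j\le7\tau$, the features $s^{-j}H^{(j)}$ form a network with the $1$-Lipschitz updates $x\mapsto s^{-j}U^{(j)}(s^{j-1}x)$ and gain at most $\beta\Lambda$. Moreover, $\beta\Lambda D_0\le b+be^{-b}/200\le b+1/500$. By \eqref{block},
$$D_{7\tau}\le\Big(1+\frac{e^{-b}}{200}\Big)\Big(1-\frac{e^{-b}}{100}\Big)D_0\le\Big(1-\frac{e^{-b}}{200}\Big)D_0.$$
This argument used only $\beta D_0\le b$, so it applies to each later block. Within a block the diameter grows by a factor of at most $\Lambda$, and therefore $D_l\to0$. \epf

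\pf{Theorem \ref{threshold}}
The limit $D_\infty=\lim_lD_l$ exists by Lemma \ref{budget}. Zero scores give $D_\infty=0$.

Suppose that $D_\infty>0$, and let $t>D_\infty$ and $m=7\tau$. Apply \eqref{block} to layers $km+1,\dots,(k+1)m$, with gain $\beta_{(k+1)m}$. The product of the contraction factors is positive, so
$$\sum_k\exp(-\beta_{(k+1)m}D_{km})<\infty.$$
For large $k$ we have $D_{km}\le t$. As $\beta_l$ is nondecreasing, it follows that $\Sigma=\sum_le^{-t\beta_l}<\infty$. Hence $\beta_l\to\infty$ and $le^{-t\beta_l}\le\Sigma$. Taking logarithms gives $D_*\le t$. Thus $D_*\le D_\infty$.

Conversely, let $0<t<\infty$ and $t\ge D_*$. Put $w_j=j\log^2(j+2)$, so that $\sum_j1/w_j<\infty$ and $\log w_j/\log j\to1$. Define
$$s_l=\max\Big\{t,\ \sup_{j\ge l}\frac{\log w_j}{\beta_j}\Big\}\quad(l\ge1),\qquad t_l=s_{l+1}\prod_{j>l}\Big(1+\frac\Delta{w_j}\Big)\quad(l\ge0).$$
The numbers $s_l$ are finite and decrease to $t$, so $t_l\to t$. Since $t_{l-1}\ge s_l$, we have $e^{-\beta_lt_{l-1}}\le1/w_l$. Therefore
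$$t_l\le\frac{t_{l-1}}{1+\Delta/w_l}\le\frac{t_{l-1}}{1+\Delta e^{-\beta_lt_{l-1}}}.$$
Proposition \ref{gatex}, proved below, gives a GAT with $D_l=t_l\to t$. \epf

\pf{Proposition \ref{prism}}
The function equal to $1$ on one clique and $-1$ on the other has eigenvalue $1-2/(n+1)$. So $1/2\ge\lambda^\tau\ge1-2\tau/(n+1)$, which gives $\tau\ge(n+1)/4$.

For the upper bound, couple two walkers as follows. If they are in different cliques, make the events that they cross the matching disjoint. They then enter the same clique with probability $2/(n+1)$. If they are in the same clique, let both cross with probability $1/(n+1)$, and otherwise send both to the same uniform node of that clique. The expected meeting time is at most $(n+1)/2+(n+1)/n\le(n+4)/2$. Markov's inequality gives $C(P^{n+3})\le1/2$. Hence $\tau\le n+3\le2(n-1)$.

By symmetry the features remain $\pm D_l/2$. In layer $l$, each node gives its matched neighbor the weight $1/(ne^{\beta D_{l-1}}+1)$. With identity updates, therefore,
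$$D_l=\frac{ne^{\beta D_{l-1}}-1}{ne^{\beta D_{l-1}}+1}\,D_{l-1}.$$
It follows that
$$\int_{D_l/D_0}^{D_{l-1}/D_0}\frac{e^{bx}}x\,dx\le e^{\beta D_{l-1}}\log\frac{D_{l-1}}{D_l}\le\frac{2e^{\beta D_{l-1}}}{ne^{\beta D_{l-1}}-1}\le\frac2{n-1}\le\frac4\tau.$$
Summing over $l\le T(\epsilon)$ proves (1). For (2), take
$$s=\frac{ne^b+1}{ne^b-1}\le1+\frac{2e^{-b}}{n-1}\le1+\frac{4e^{-b}}\tau.$$
\epf

\pf{Proposition \ref{gatex}}
Let $A_0=\{u_0\}$ and $A_l=\{v:\mathcal N(v)\cap A_{l-1}=\emptyset\}$. The set $A_1=\V\setminus\mathcal N(u_0)$ is nonempty. No edge joins $A_{l-1}$ to $A_l$, so $A_{l+1}\supseteq A_{l-1}$. Hence every $A_l$ is nonempty. Every node has a neighbor, so no $A_l$ equals $\V$.

In layer $l$, take $W=-1$, $a_1=0$, $a_2=-\beta_l$ and bias $t_l$. On nonnegative features the GAT score is then $\beta_lh_v$. Let $H^{(0)}=t_0\mathbf 1_{A_0}$, and suppose that $H^{(l-1)}=t_{l-1}\mathbf 1_{A_{l-1}}$. A node of $A_l$ aggregates $0$ and outputs $t_l$. Any other node has a neighbor in $A_{l-1}$, so it aggregates at least
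$$\frac{t_{l-1}\,e^{\beta_lt_{l-1}}}{e^{\beta_lt_{l-1}}+\Delta}\ge t_l$$
and outputs $0$. Thus $H^{(l)}=t_l\mathbf 1_{A_l}$ and $D_l=t_l$.

If $\beta_l=\beta$ and equality holds in \eqref{trec}, then $e^{\beta D_{l-1}}\log(D_{l-1}/D_l)\le\Delta$. Summing as in the previous proof gives $J(\beta D_0,\epsilon)\le\Delta\,T(\epsilon)$. \epf

\end{document}
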